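\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\gt}{\sigma^*}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Adv}{Adv}

\title{Pruning Learns Sparse Features Optimally Beyond Gaussian Inputs:\\ A Linear--Quadratic Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing proofs that pruned networks learn sparse index models with the optimal number of samples rely on Gaussian inputs. We determine the sample complexity when the input distribution is unknown, including the regime where there are too few samples to estimate its covariance.

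We study $y=\gt(V^\top x)+\epsilon$, where $\gt$ is an arbitrary polynomial and $V\in\R^{d\times r}$ is $\ell_q$-sparse with effective support size $s=\Theta(d^\alpha)$. The input may follow any sub-Gaussian law whose events keep non-negligible mass under bounded shifts. We prove a dichotomy governed by an explicit geometric property of the link, which we call \emph{balance}. A polynomial-time procedure that trains, prunes and retrains learns every unbalanced link from $O(s\log d)$ samples, which is information-theoretically optimal. It learns every balanced link from $O(\min\{s^2\log d,d\})$ samples. For each balanced link, we prove statistical query and low-degree lower bounds that match this up to logarithms. Past these thresholds the excess risk is $O((s\log d/n)^{1-q/2})$, the minimax rate.
\end{abstract}

\section{Introduction}

A common way to obtain a small neural network is to train a dense one, delete its small weights, and train what remains \cite{HPTD15}. Vural and Erdogdu \cite{VE24} gave a statistical reason for pruning. They considered $y=\gt(V^\top x)+\epsilon$ with $x\sim\mathcal N(0,I_d)$, a polynomial link $\gt$, and $r$ directions $V$ that are effectively supported on $s$ coordinates. For $r=1$, their pruned network learns from $\tilde O(s^{k^\star})$ samples, where $k^\star$ is the information exponent of the link. For $r>1$ it learns from $\tilde O(s^2)$ samples, provided that the expected Hessian of the link has full rank. When $s\le\sqrt d$, these bounds match their lower bound for correlational statistical queries (CSQ).

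Transforming the labels avoids the CSQ barrier. For $r=1$ and exact sparsity $s=o(\sqrt d)$, Chen et al.\ \cite{CWLYW25} obtain $\tilde O(s^2)$ samples for even polynomials and $\tilde O(s)$ for all others. Both works compute gradients through Hermite expansions, and so depend on the Gaussian law. This dependence matters most in the regime $n\ll d$ where pruning is useful, because the learner can then neither estimate the input distribution nor whiten it. This leads to our question:
\begin{center}
\emph{How many samples does pruning need when the input distribution is unknown?}
\end{center}
We answer it for every polynomial link, every fixed number of directions and every sparsity exponent $\alpha\in(0,1)$. We work with a class of input laws that we call \emph{regular}. It contains every sub-Gaussian distribution perturbed by Gaussian noise of constant variance. Our contributions are as follows.
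\begin{itemize}
\item We divide polynomial links into \emph{balanced} and \emph{unbalanced} ones, by comparing their ranges on half-spaces (Definition~\ref{def:bal}). Theorems~\ref{thm:single} and~\ref{thm:multi} show that, under every regular design, one algorithm learns unbalanced links from $O(s\log d)$ samples and balanced links from $O(s^2\log d\wedge d)$ samples. This removes the Gaussian assumption, the full-rank assumption and the exponent $k^\star$ from the main theorems of \cite{VE24}.
\item We show that the classification is exact. For \emph{each} balanced link, Theorem~\ref{thm:lb} constructs regular designs on which statistical query (SQ) and low-degree methods need $\tilde\Omega(s^2\wedge d)$ samples. The dividing line differs from the Gaussian one. For example, $z^4+z^3+z^2$ has $k^\star=1$ and is nevertheless on the quadratic side.
\item We improve the excess risk from $\tilde O(1/m+\sqrt{s/n})+o_d(1)$ in \cite{VE24}, where $m$ is the width, to $O((s\log d/n)^{1-q/2})+\tilde O(m^{-4})$. The first term is minimax optimal for every link (Proposition~\ref{prop:minimax}).
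\end{itemize}

\subsection{Related Work}

\textbf{Sparse index models.} The closest results are \cite{VE24,CWLYW25}. The sample size $s^2\log d$ is familiar from sparse phase retrieval \cite{CLM16} and its misspecified version \cite{NWL16}. Yang, Balasubramanian and Liu \cite{YBL17} allow non-Gaussian inputs in sparse single- and multi-index models. Their estimators use the score function of the design, which must be known, and require a non-degenerate first or second derivative of the link. The rate $(s\log d/n)^{1-q/2}$ is that of linear regression over $\ell_q$-balls \cite{RWY11}.

\noindent\textbf{Dense multi-index models.} Chen and Meka \cite{CM20} learn Gaussian low-rank polynomials from $\tilde O(d)$ samples. We borrow three of their ideas: concentrating on large labels, obtaining constants by compactness, and following a warm start with local descent. General Gaussian links are governed by the generative exponent \cite{DPLB24} and the generative leap \cite{DLB25}. Our first-order routine is a pruned version of the scheme of \cite{DLB25,DIKZ25}, which conditions on the directions found so far. Beyond the Gaussian law, \cite{LM26} treats spherically symmetric inputs. The work \cite{DKM26} treats discrete labels under unknown log-concave inputs, with a number of samples polynomial in $d$. These results do not address $n\ll d$.

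\noindent\textbf{Pruning and sparse optimization.} Our algorithm is built from known operations. These are regrowth of connections by gradient magnitude \cite{EGMCE20}, a loss on the squared activity of a layer \cite{Hin22}, conditional gradient steps \cite{Jag13} over the sparse PCA relaxation \cite{dEJL07}, and hard thresholding at an enlarged sparsity level \cite{JTK14} with robust gradients \cite{LLC19}. What has to be shown is that they find the relevant inputs without any formula for the population gradient.

\noindent\textbf{Lower bounds.} We use the hidden-direction method \cite{DKS17} in its conditional form \cite{DLB25,DIKR25}, together with standard low-degree and SQ calculations \cite{KWB19,BBHLS21}. The new step is the construction of a hard design from the geometry of the link.

\section{Preliminaries}

\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. The projection onto a subspace $U$, or onto the column space of a matrix $U$, is $P_U$, and $P_U^\perp=I-P_U$. The restriction $A|_J$ sets the rows outside $J$ to zero, and $\mathrm{top}_M(A)$ indexes the $M$ rows of largest norm. The standard Gaussian measure in any dimension is $\gamma$, and $\|f\|_\mu$ is the $L^2(\mu)$ norm. A variable $X$ is $K$-sub-Gaussian if $\E e^{X^2/K^2}\le2$. This implies $\E X^2\le K^2$.

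\medskip\noindent\textbf{Statistical model.} We observe $n$ independent copies of
\begin{equation}\label{eq:model}
y=f^*(x)+\epsilon,\qquad f^*(x)=\gt(V^\top x),\qquad x\sim\mu,\qquad V^\top V=I_r .
\end{equation}
The noise is independent of $x$, has mean zero and is $K$-sub-Gaussian. The link is a fixed polynomial of degree $p\ge1$. We assume $\ip{u}{\nabla\gt}\not\equiv0$ for all $u\neq0$. This loses no generality, since unused directions can be removed from $V$ without increasing any row norm. We use the soft sparsity condition of \cite{VE24},
\begin{equation}\label{eq:sparse}
\|V\|_{2,q}^q:=\sum_{i=1}^d|V_{i*}|^q\le s^{1-q/2},\qquad q\in[0,2),\quad s=\Theta(d^\alpha),\quad\alpha\in(0,1),
\end{equation}
where the sum counts nonzero rows if $q=0$. The excess risk of a predictor is $\cE(f)=\|f-f^*\|_\mu^2$. The learner is not given $\gt$, $\mu$ or the law of $\epsilon$.

\begin{definition}[Regular design]
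Let $K\ge1$ and $\omega:(0,1]\to(0,1]$. A law $\mu$ on $\R^d$ is $(K,\omega)$-regular if
\begin{itemize}
\item[(R1)] $\ip vx$ is $K$-sub-Gaussian for every unit vector $v$;
\item[(R2)] for every $\delta\in(0,1]$, Borel set $E$ and $|h|\le1/\delta$, the bound $\mu(E)\ge\delta$ implies $\mu(E+h)\ge\omega(\delta)$.
\end{itemize}
\end{definition}

Condition (R2) holds, with $\omega$ independent of $d$, for every density $e^{-F}$ with $\nabla^2F\preceq\beta I$ and for every mixture of such densities (Lemma~\ref{lem:examples}). Regular designs therefore include all well-conditioned centered Gaussians. They also include $x=x_0+\varsigma g$, where $x_0$ is any sub-Gaussian vector, $g\sim\gamma$ is independent of it, and $\varsigma>0$ is a constant. We assume no symmetry, independence of coordinates or isoperimetry.

\begin{definition}[Balanced link]\label{def:bal}
A polynomial $P$ on a Euclidean space $S$ is \emph{centered} if, on every open half-space $\{u\in S:\ip vu>0\}$ with $0\ne v\in S$, it has the same infimum and supremum as on $S$. Infinite values are allowed. The link $\gt$ is \emph{balanced} if there is a subspace $S\neq\{0\}$ of $\R^r$ such that $u\mapsto\gt(a+u)$ is centered on $S$ for almost every $a\in S^\perp$.
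\end{definition}

Informally, a balanced link has a block $u$ of coordinates such that the label and the remaining coordinates never rule out a half-space for $u$.

\medskip\noindent\textbf{Networks.} Our predictor is $f_\theta(x)=g(W^\top x)$ with $\theta=(g,W)$. Here $W\in\R^{d\times r}$ is a pruned first layer and $g$ is a polynomial of degree at most $p$. We identify $g$ with its orthonormal Hermite coefficients, so that $\|\theta\|^2=\|g\|_\gamma^2+\|W\|_F^2$. At the end we convert $f_\theta$ to a two-layer ReLU network on the same inputs.

Constants may depend on $\gt,K,\omega,q,\alpha$, the implied constants in $s=\Theta(d^\alpha)$, and the exponent $L$ of the failure probability $d^{-L}$. They never depend otherwise on $d,n,V,\mu$ or the noise law.

\section{Limitations of Efficient Methods: SQ and Low-Degree Lower Bounds}

An SQ algorithm with tolerance $\tau$ submits functions $\phi(x,y)\in[-1,1]$ and receives their expectations up to an error $\tau$. Such a query corresponds to about $\tau^{-2}$ samples. For a testing problem between laws $\PP_1$ and $\PP_0$ of $n$ samples, let $\Adv_D=\sup_F\E_1F/(\E_0F^2)^{1/2}$. The supremum is over functions that are polynomials of degree at most $D$ in the inputs and arbitrary in the labels. The bound $\Adv_D=1+o(1)$ for some $D\gg\log d$ is standard evidence that efficient tests fail \cite{KWB19}.

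\begin{theorem}\label{thm:lb}
Let $\gt$ be balanced and $\epsilon\sim\mathcal N(0,1)$. There is a bounded function $\pi$ such that the designs $\mu_V(dx)=\pi(V^\top x)\gamma(dx)$ are $(K,\omega)$-regular, with $(K,\omega)$ depending only on $\gt$. For these designs and all large $d$, the following hold.
\begin{itemize}
\item[(i)] Suppose an SQ algorithm attains $\cE\le c$ with probability $2/3$ for every $V$ satisfying \eqref{eq:sparse}. Then it uses tolerance $\tau\le C\log^2d/(s\wedge\sqrt d)$ or at least $d^{\,c\log d}$ queries.
\item[(ii)] There are a prior on such $V$ and a null law, which any learner attaining $\cE\le c$ tells apart from the planted law, such that $\Adv_D=1+o(1)$ whenever $D\le n=o(d\wedge s^2/D)$.
\end{itemize}
\end{theorem}

The lower bound of \cite{VE24} concerns correlational queries and sums of Hermite polynomials. Theorem~\ref{thm:lb} allows all bounded queries and applies link by link. The same proof shows that (R2) cannot be replaced by log-concavity in our upper bounds.

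\begin{proposition}\label{prop:logconcave}
Let $r=1$ and $\gt(z)=(z^3-3z)^2$. There are isotropic log-concave designs satisfying (R1) for which Theorem~\ref{thm:lb}(i) holds with $\tau\le C\log^4d/(s^2\wedge d)$, and (ii) holds for $D\le n=o(d^2/D\wedge s^4/D^3)$.
\end{proposition}

The last bound holds regardless of computation. A learner is \emph{basis-independent} if rotating its inputs rotates its predictor accordingly, in distribution.

\begin{proposition}\label{prop:minimax}
Fix any link and $\kappa>0$, and let $\mu=\gamma$ and $\epsilon\sim\mathcal N(0,1)$. Suppose that $d$ is large, $n\ge s\log d$ and $s(n/(s\log d))^{q/2}\le d^{1-\kappa}$. Every learner has $\cE\ge c_\kappa(s\log d/n)^{1-q/2}$ with probability at least $1/2$ for some $V$ satisfying \eqref{eq:sparse}. For every $n$ and $V$, a basis-independent learner has $\cE\ge c(1\wedge d/n)$ with probability at least $1/2$.
\end{proposition}

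In particular, $\Omega(s\log d)$ samples are needed for every link.

\section{Training Procedure: Pruning Without a Model of the Inputs}\label{sec:training}

\textbf{Intuition.} Consider a ReLU layer whose weights come in pairs $\pm w_j$. The sum of its squared activations is $x^\top Qx$, where $Q=\sum_jw_jw_j^\top$. The entry $Q_{ii}$ measures the weights leaving input $i$. Ignore the noise for now, and train the layer, with $\tr Q$ bounded, to be highly active whenever $|y|$ is large. The choice $Q=VV^\top$ achieves this.

Suppose that the trained layer misses a relevant direction $h$, so that $Qh\approx0$ and $V^\top h\ne0$. Move a typical input along $h$. The activity stays small, while the label becomes large because a nonconstant polynomial is unbounded on a line. By (R2), the moved inputs have non-negligible probability, and they all incur loss. Hence a layer with small loss responds to every relevant direction. In particular, deleting the inputs with $Q_{ii}\ll1/s$ removes almost none of $V$.

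This argument uses second moments and costs $s^2\log d$ samples. First moments cost only $s\log d$. Given the subspace $U$ found so far, they make progress unless the missing part of $V^\top x$ has conditional mean zero given $y$ and $P_Ux$. We show that, under a regular design, this can happen only for a balanced link.

\medskip\noindent\textbf{Pruning Algorithm~\ref{alg:prune}.} We run both routines, so the type of the link need not be known. Let $N$ be a large constant, and set
\[
M=\lceil Ns\rceil,\quad t_0=2rK^2,\quad\ell(t)=\Big(1-\frac t{8t_0}\Big)_+^2,\quad
\cK=\{Q\succeq0:\ \tr Q\le r,\ \|Q\|_1\le rM\}.
\]
Fix an enumeration $\psi_1,\psi_2,\dots$ of the real trigonometric sums with rational frequencies and coefficients. In each round, $\hat\E$ is the average over a fresh batch of $n'=\lfloor n/(8N)\rfloor$ samples. All nets are chosen with size bounded in terms of $N$ and the dimension of the set they cover.

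\begin{algorithm}[ht]
\caption{Prune}\label{alg:prune}
\begin{algorithmic}[1]
\State $U_0=\{0\}$, $J_0=\emptyset$, and $Q_{j,0}=0$ for $j\le N$.
\For{$t=0,\dots,N-1$} \Comment{first-order routine}
\State Take a $1/N$-net of the ball of radius $N$ in $\R\times U_t$.
\State For each net point $(\xi,w)$ and $\varphi\in\{\cos,\sin\}$, let $\hat g=\hat\E[\varphi(\xi y+\ip wx)x]$ and $I=J_t\cup\mathrm{top}_M(\hat g)$.
\State Let $U_{t+1}$ be spanned by $U_t$ and all the $\hat g|_I$. Let $J_{t+1}$ be the union of all the $I$.
\EndFor
\For{$t=0,\dots,N-1$} \Comment{second-order routine}
\State For each $j\le N$, let $\hat G_j=\hat\E[\psi_j(y)\ell'(x^\top Q_{j,t}x)xx^\top]$.
\State Find $Z_j\in\cK$ minimizing $\ip{\hat G_j}{Z}$ over $\cK$ to within $1/N$.
\State $Q_{j,t+1}=(1-N^{-1/2})Q_{j,t}+N^{-1/2}Z_j$.
\EndFor
\State $Q=\sum_jQ_{j,N}$ and $J'=\{i:Q_{ii}>1/(NM)\}$. \Comment{magnitude pruning}
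\State Let $U'$ be spanned by the eigenvectors of $Q|_{J'\times J'}$ with eigenvalue above $1/N$.
\State \textbf{Return} $J=J_N\cup J'$ and $U=U_N+U'$.
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Training Algorithm~\ref{alg:train}.} The subspace $U$ has bounded dimension, so a finite search gives a warm start. We then alternate gradient steps with magnitude pruning on slowly growing batches. Here $B$ is a second large constant. The symbol $\mathrm{MoM}$ denotes the coordinatewise median of the means of $\lceil N\log d\rceil$ equal blocks of a fresh batch.

\begin{algorithm}[ht]
\caption{Retraining}\label{alg:train}
\begin{algorithmic}[1]
\State $(J,U)\gets$ Algorithm~\ref{alg:prune}. If $\dim U<r$, return $0$.
\State Take a $1/N$-net of $\{(g,W):\|g\|_\gamma\le N,\ W^\top W=I_r,\ P_UW=W\}$.
\State Let $\theta_0=(g_0,W_0)$ minimize $\mathrm{MoM}[(f_\theta(x)-y)^2]$ over the net, using $n'$ samples.
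\For{$t=0,1,\dots$ while enough samples remain}
\State $\rho_t=B^{-1}(1+N^{-2})^{-t}$, \ $n_t=\lceil s\log d/\rho_t\rceil$, \ $k_t=\lceil s\rho_t^{-q/2}\rceil$.
\State $(\hat G_g,\hat G_W)=\mathrm{MoM}[(f_{\theta_t}(x)-y)\nabla_\theta f_{\theta_t}(x)]$, using $n_t$ samples.
\State $g_{t+1}=g_t-\hat G_g/N$ and $W_{t+1}=W_t-P_{W_0}^\perp\hat G_W/N$.
\State Among the rows of $W_{t+1}$ outside $J$, keep the $N^3k_t$ largest and set the others to zero.
\EndFor
\State \textbf{Return} $\hat f=f_{\theta_T}$, where $\theta_T$ is the last iterate.
\end{algorithmic}
\end{algorithm}

The procedure solves a constant number of semidefinite programs and otherwise performs linear algebra and sorting. Its running time is polynomial in $(n,d)$, with an exponent that does not depend on the link.

\section{Main Results}

We say that Algorithm~\ref{alg:train} \emph{learns from $n_\star$ samples} if the following holds for every $(K,\omega)$ and $L\ge1$. There are constants $N,B,C,d_0$ such that, whenever $d\ge d_0$ and $Cn_\star\le n\le e^d$, every model \eqref{eq:model}--\eqref{eq:sparse} with a $(K,\omega)$-regular design satisfies, with probability at least $1-d^{-L}$,
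\begin{equation}\label{eq:guarantee}
\cE(\hat f)\le C\Big(\frac{s\log d}{n}\Big)^{1-q/2},\qquad
\hat f\text{ uses at most }Cs\Big(\frac n{s\log d}\Big)^{q/2}\text{ inputs}.
\end{equation}
On the same event, $\hat f$ can be converted to a two-layer ReLU network of width $m$ on the same inputs. This adds $\tilde O(m^{-4})$ to the risk bound (Appendix~\ref{app:retrain}).

\subsection{Sparse Single-index Models under Regular Designs}

\begin{theorem}\label{thm:single}
Let $r=1$. If $\gt$ has different infima or different suprema on $(0,\infty)$ and $(-\infty,0)$, then Algorithm~\ref{alg:train} learns from $s\log d$ samples. Otherwise it learns from $s^2\log d\wedge d$ samples. If the design is restricted to $\mu=\gamma$ and $k^\star=1$, that is $\E_\gamma[z\gt(z)]\neq0$, then $s\log d$ samples suffice in either case.
\end{theorem}

The first case contains all links of odd degree, and also links such as $(z-1)^2$. For Gaussian inputs the sample size is never larger than the $\tilde O(s^{k^\star})$ of \cite[Theorem 5.1]{VE24}, and it is polynomially smaller when $k^\star\ge3$. For example, the fifth Hermite polynomial now takes $s\log d$ samples in place of $\tilde O(s^5)$. This is consistent with the CSQ bound because we transform the labels.

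The link $z^4+z^3+z^2$ has infimum $0$ and supremum $\infty$ on both half-lines, and it has $k^\star=1$. Its complexity is thus $s\log d$ under the Gaussian design. By Theorem~\ref{thm:lb}, it rises to $\tilde\Theta(s^2\wedge d)$ under designs with bounded density relative to the Gaussian.

\subsection{Sparse Multi-index Models under Regular Designs}

\begin{theorem}\label{thm:multi}
Let $r\ge1$ and let $\gt$ be any polynomial link. Algorithm~\ref{alg:train} learns from $n_\star$ samples, where
\[
n_\star=\begin{cases}s\log d&\text{if $\gt$ is unbalanced},\\ s^2\log d\wedge d&\text{if $\gt$ is balanced}.\end{cases}
\]
\end{theorem}

The first threshold is optimal up to constants by Proposition~\ref{prop:minimax}, as is the rate \eqref{eq:guarantee} in the range stated there. The second threshold matches Theorem~\ref{thm:lb} up to logarithms, and matches part (ii) up to constants when $\alpha>1/2$. Pruning therefore needs polynomially fewer samples than every basis-independent method for all $\alpha<1$ if the link is unbalanced, and for all $\alpha<1/2$ if it is balanced.

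Unlike \cite[Theorem 5.2]{VE24}, the result has no rank condition. For instance, it covers $z_1z_2z_3$, whose expected Gaussian Hessian is zero. The type of a link is often easy to read off.
\begin{itemize}
\item A link with a symmetry $\gt(a+u)=\gt(a-u)$ for $a\in S^\perp$, $u\in S\ne\{0\}$ is balanced.
\item The staircase $z_1+z_1z_2$ is balanced, since it is unbounded above and below on every half-plane.
\item The link $(z_1-1)^2+2(z_2-1)^2$ is unbalanced. A strictly convex quadratic is centered only if it is minimized at the origin. This excludes $S=\R^2$. For a line $S$, it forces $S$ to be a coordinate axis orthogonal to $\nabla\gt(0)$, and there is no such axis.
\end{itemize}

\section{Technicalities Around Unknown Designs}

\textbf{First Technical Difficulty.} Under a general design, gradients need not be sparse or aligned with $V$. Let $x=\varsigma g$ with $g\sim\gamma$ and a random scale $\varsigma\in\{1,2\}$. A large label makes $\varsigma=2$ more likely, which raises the conditional variance of \emph{every} coordinate by a constant. Belonging to the support of a flat $V$ changes that variance by only $O(1/s)$. We therefore never interpret an individual gradient. In the second-order routine, gradients serve only to decrease a convex loss, and the value of the loss certifies the pruning. In the first-order routine, spurious directions may enter $U$, but they cannot increase $\|P_U^\perp V\|_F$.

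\medskip\noindent\textbf{Second Technical Difficulty.} The shifted inputs in Section~\ref{sec:training} have a very small constant probability. Unbounded noise may produce large labels more often than that, so thresholding $|y|$ is not enough. We need a transformation $\psi$ for which $\E[\psi(y)\mid x]$ approximates a cutoff function of the noiseless label. Lemma~\ref{lem:transform} shows that one of $\psi_1,\dots,\psi_N$ does this, whatever the noise law. We do not need to identify it, because summing the matrices $Q_{j,N}$ only adds directions. The weights $\psi_j(y)$ can be negative, so the empirical loss is not convex. We use it only to estimate gradients of the convex noiseless loss.

\section{Discussion}

Under regular designs, sparse polynomial index models fall into two classes, with sample complexity $\Theta(s\log d)$ and $\tilde\Theta(s^2\wedge d)$. Pruning attains both, and then converges at the minimax rate. The results have the following limitations.
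\begin{itemize}
\item The constants come from compactness arguments and repeated nets. They are not explicit, may be enormous, and do not allow $r$ or $p$ to grow.
\item The procedure is more elaborate than the one-step gradient method of \cite{VE24}. It uses label transformations, semidefinite steps and a finite search. We make no claim about plain gradient descent on the squared loss.
\item The quadratic lower bound holds in the SQ and low-degree models, for suitably chosen regular designs. A balanced link can be easier under a particular design. A logarithmic gap remains when $\alpha\le1/2$.
\end{itemize}

\appendix

\section{Preliminaries for Proofs}

An \emph{instance} consists of a $(K,\omega)$-regular design in some dimension $d\ge2r$, an orthonormal $V$, and a $K$-sub-Gaussian noise law. In the upper bounds we choose an accuracy $\varepsilon$ first, then $N$, then $B$, and last the constant in $n\ge Cn_\star$ and $d_0$. Constants $c,C$ inside proofs do not depend on $N$ or $B$. Constants $C_N$ may depend on $N$. ``With high probability'' means with probability at least $1-d^{-L-1}$ for large $d$.

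Let $b_k=\|V-V|_{\mathrm{top}_k(V)}\|_F$. If $q>0$, each discarded row satisfies $|V_{i*}|^q\le s^{1-q/2}/k$. Hence
\begin{equation}\label{eq:tail}
b_k^2\le(s/k)^{2/q-1}\quad(q>0),\qquad\qquad b_k=0\quad(q=0,\ k\ge s).
\end{equation}
By Chebyshev's and Hoeffding's inequalities, if $X$ has variance at most $v$ and the batch has size $n''\ge\lceil N\log d\rceil$, then
\begin{equation}\label{eq:mom}
\PP\Big(|\mathrm{MoM}[X]-\E X|>C\sqrt{vN\log d/n''}\Big)\le d^{-N/8}.
\end{equation}

The first lemma is a dimension-free Harnack inequality of the kind introduced in \cite{Wan97}.

\begin{lemma}\label{lem:examples}
If $\mu$ is a mixture of densities $e^{-F}$ with $F\in C^2(\R^d)$ and $\nabla^2F\preceq\beta I$, then $\mu(E+h)\ge e^{-\beta|h|^2}\mu(E)^2$.
\end{lemma}
\begin{proof}
By Jensen's inequality it suffices to treat one density. Taylor's formula gives
\[
\mu(E+h)\ge e^{-\beta|h|^2/2}\,\E[1_Ee^{-\ip{\nabla F}h}].
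\]
Applied to $\R^d$ and $-h$, this gives $\E e^{\ip{\nabla F}h}\le e^{\beta|h|^2/2}$. Now use $\mu(E)^2\le\E[1_Ee^{-\ip{\nabla F}h}]\,\E e^{\ip{\nabla F}h}$.
\end{proof}

\begin{lemma}\label{lem:compact}
If $x$ is $(K,\omega)$-regular and $O$ has orthonormal columns, then $O^\top x$ is $(K,\omega)$-regular. In a fixed dimension, every sequence of $(K,\omega)$-regular laws has a subsequence converging weakly to a law equivalent to Lebesgue measure.
\end{lemma}
\begin{proof}
For the first claim, shift $x$ by $Oh$. For the second, (R1) gives tightness, so let $\mu_j\to\mu$. Fix $h$ and a set $E$ with $\mu(E)>0$. Choose a compact $E_0\subseteq E$ and $\delta>0$ with $\mu(E_0)>\delta$ and $|h|\le1/\delta$. The open $\eta$-neighborhood $E_\eta$ of $E_0$ has $\mu_j(E_\eta)\ge\delta$ for large $j$. By (R2) and the portmanteau theorem, $\mu(\overline{E_\eta}+h)\ge\omega(\delta)$. Letting $\eta\to0$ gives $\mu(E+h)>0$. Thus the translates of a set are either all $\mu$-null or all of positive measure. Since $\int\mu(E+h)\,dh=\mathrm{Leb}(E)$, the claim follows.
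\end{proof}

By (R1), functions of polynomial growth are uniformly integrable along such sequences. We use this without comment when passing to limits.

\begin{lemma}\label{lem:poly}
(i) If $f$ is a polynomial of degree at most $p$ in at most $2r$ linear forms, then $c\|f\|_\gamma\le\|f\|_\mu\le C\|f\|_\gamma$.

(ii) For every unit $u\in\R^r$, $\PP(|\ip u{\nabla\gt(V^\top x)}|\ge c)\ge3/4$.

(iii) For every matrix $A$ with $r$ columns, $\E_\gamma|A\nabla\gt|^2\ge c\|A\|_F^2$. For every $\theta=(g,W)$, $\|f_\theta-f^*\|_\mu\ge c\|P_W^\perp V\|_F$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:compact}, (i) is a statement in dimension $2r$ and (ii) is one in dimension $r$. The upper bound in (i) follows from (R1). If the lower bound in (i), or (ii), failed for every $c>0$, we could pass to a limit of laws and of normalized polynomials. This would give a nonzero polynomial vanishing on a set of positive Lebesgue measure, which is impossible.

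The first part of (iii) holds because $\E_\gamma[\nabla\gt\nabla{\gt}^\top]\succ0$. For the second, let $F=f_\theta-f^*$. Its Hermite expansion gives
\[
p\|F\|_\gamma^2\ge\E_\gamma|\nabla F|^2\ge\E_\gamma|P_W^\perp V\nabla\gt|^2\ge c\|P_W^\perp V\|_F^2 .
\]
Apply (i).
\end{proof}

\section{Balanced Links and Vanishing Conditional Means}

\begin{lemma}\label{lem:centered}
Let $P$ be a polynomial on $S$. Let $u$ be integrable, with law equivalent to Lebesgue measure on $S$. If $\E[u1\{P(u)>t\}]=\E[u1\{P(u)<t\}]=0$ for all rational $t$, then $P$ is centered.
\end{lemma}
\begin{proof}
Suppose the supremum of $P$ on $\{\ip vu>0\}$ is smaller than $\sup_SP$, and pick a rational $t$ between them. Then $\{P>t\}$ is a nonempty open subset of $\{\ip vu\le0\}$. Hence $\E[\ip vu1\{P>t\}]<0$, a contradiction. The infimum is treated in the same way.
\end{proof}

For the converse, we reweight each level set so that its barycenter is the origin.

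\begin{lemma}\label{lem:tilt}
Let $\gt$ be balanced with subspace $S$, and write $z=a+u\in S^\perp\oplus S$. There is a probability density $\pi$ with respect to $\gamma$ such that $0<\pi\le Ce^{-(\gt)^2}$ and, under $\pi\,d\gamma$, $\E[u\mid a,\gt(z)]=0$.
\end{lemma}
\begin{proof}
Let $z\sim\gamma$ and $P_a(u)=\gt(a+u)$. Let $\nu_{a,t}$ be a regular conditional law of $u$ given $a$ and $P_a(u)=t$. We claim that almost surely $\nu_{a,t}$ gives positive mass to every open half-space through the origin.

For almost every $a$, the polynomial $P_a$ is centered. It is also nonconstant, because $\gt$ uses every direction. Fix such an $a$. The critical points of $P_a$ form a null set, so $P_a(u)$ has a density. Let $E\subset S$ be a ball from a fixed countable base. By Sard's theorem, almost every $t\in P_a(E)$ is a regular value. Near a regular point, $P_a$ is one coordinate of a local diffeomorphism. Hence the image of $\gamma|_E$ under $P_a$ has positive density almost everywhere on $P_a(E)$. It follows that $\nu_{a,t}(E)>0$ for almost every $t\in P_a(E)$, simultaneously for all $E$ in the base.

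Almost surely, $t$ is interior to the interval $P_a(S)$. For an open half-space $H$ through the origin, the interval $P_a(H)$ has the same endpoints, and so contains $t$. Thus $t\in P_a(E)$ for some base ball $E\subset H$. This proves the claim.

Now consider $\Phi_{a,t}(v)=\int\log(1+e^{\ip vu})\,d\nu_{a,t}(u)$ for $v\in S$. Almost surely this function is finite and differentiable. By the claim it is strictly convex, and $\Phi_{a,t}(v)\ge\int\ip vu_+\,d\nu_{a,t}\ge c_{a,t}|v|$ with $c_{a,t}>0$. It therefore has a unique minimizer $v(a,t)$. The minimizer is measurable, since $\Phi$ is measurable in $(a,t)$ and continuous in $v$. Put $v=0$ on the exceptional null set. The first-order condition is
\[
\int\frac{u}{1+e^{-\ip{v(a,t)}u}}\,d\nu_{a,t}(u)=0 .
\]
Hence $\pi(z)\propto e^{-\gt(z)^2}\big/\big(1+e^{-\ip{v(a,\gt(z))}u}\big)$ has the required properties.
\end{proof}

\section{Guarantee for Algorithm~\ref{alg:prune}}

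Whatever the data, the vectors in $U$ are supported on $J$, and
\begin{equation}\label{eq:size}
\dim U\le C_N,\qquad|J|\le C_Ns .
\end{equation}
For $(U_N,J_N)$ this follows by induction over the rounds. For $(U',J')$ it follows from $\tr Q\le rN$.

\subsection{The First-Order Routine}

\begin{lemma}\label{lem:progress}
Suppose that $\gt$ is unbalanced, or that $r=1$, $k^\star=1$ and only $\mu=\gamma$ is allowed. For every $\varepsilon>0$ there is $\kappa\in(0,1)$ with the following property. For every instance and every subspace $U$ with $\|P_U^\perp V\|_F\ge\varepsilon$, some $(\xi,w)\in\R\times U$ of norm at most $1/\kappa$ satisfies
\[
\big|V^\top P_U^\perp\,\E[xe^{i(\xi y+\ip wx)}]\big|\ge\kappa .
\]
\end{lemma}
\begin{proof}
\emph{Passing to a limit.} Suppose there is a counterexample for each $\kappa=1/j$. Put $A=P_UV$ and $\Xi=P_U^\perp V$, and consider only $w=A\vartheta$ with $\vartheta\in\R^r$. All the relevant variables depend on $x$ through a $2r$-dimensional subspace containing the columns of $A$ and $\Xi$. By Lemma~\ref{lem:compact} we may take $d=2r$ and pass to a limit of the designs, the noise laws and the matrices. In the limit, the law of $x$ is equivalent to Lebesgue measure, and
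\[
\Xi\ne0,\qquad A^\top\Xi=0,\qquad A^\top A+\Xi^\top\Xi=I_r .
\]
With $a=A^\top x$ and $u=\Xi^\top x$, we have for all $(\xi,\vartheta)$
\[
\E[e^{i\xi\epsilon}]\cdot\E\big[ue^{i(\xi\gt(a+u)+\ip\vartheta a)}\big]=0 .
\]
The noise is sub-Gaussian, so its characteristic function is entire and has isolated zeros. By continuity, the second factor vanishes identically. Uniqueness of Fourier transforms gives
\begin{equation}\label{eq:stuck}
\E[u\mid a,\gt(a+u)]=0 .
\end{equation}
In the Gaussian case, Stein's lemma gives $\E[u\gt(a+u)]=|\Xi|^2\,\E_\gamma[z\gt(z)]\ne0$, contradicting \eqref{eq:stuck}. It remains to show that \eqref{eq:stuck} forces $\gt$ to be balanced.

\emph{The geometry of the limit.} Let $S=\mathrm{range}(\Xi^\top)\neq\{0\}$ and $\mathcal A=\mathrm{range}(A^\top)$. Since $A^\top\Xi=0$, the map $x\mapsto(a,u)$ is onto $\mathcal A\times S$. The law of $(a,u)$ is therefore equivalent to Lebesgue measure on this product. Applying Lemma~\ref{lem:centered} conditionally on $a$, we find that $\gt(a+\cdot)$ is centered on $S$ for almost every $a\in\mathcal A$.

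If $b\in S^\perp=\ker\Xi$, then $b=A^\top Ab\in\mathcal A$. Hence $\mathcal A=S^\perp\oplus(\mathcal A\cap S)$. By Fubini's theorem, for almost every $b\in S^\perp$ there is $e\in\mathcal A\cap S$ such that $\gt(b+e+\cdot)$ and $\gt(b-e+\cdot)$ are both centered. Every open half-space $H\subset S$ through the origin contains $e+H$ or $-e+H$. So $\gt$ has the same infimum and supremum on $b+H$ as on $b+S$. Thus $\gt$ is balanced, a contradiction.
\end{proof}

\begin{proposition}\label{prop:first}
Assume the hypothesis of Lemma~\ref{lem:progress} and fix $\varepsilon>0$. If $N$ is large and $n\ge C_Ns\log d$, then $\|P_{U_N}^\perp V\|_F\le\varepsilon$ with high probability.
\end{proposition}
\begin{proof}
Let $g$ be the expectation of a vector $\hat g$, conditionally on earlier rounds. By (R1), $|g|\le K$. Sub-Gaussian concentration and a union bound give $\|\hat g-g\|_\infty\le\zeta:=C\sqrt{\log d/n'}$ for all the computed vectors, with high probability.

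Suppose $\|P_{U_t}^\perp V\|_F\ge\varepsilon$. The expectation in Lemma~\ref{lem:progress} is $C$-Lipschitz in $(\xi,w)$. For large $N$, there are thus a net point, a choice of $\varphi$ and a unit $e\in\R^r$ such that $v=P_{U_t}^\perp Ve$ satisfies $|\ip vg|\ge\kappa/2$.

Among the $M$ indices in $\mathrm{top}_M(\hat g)$, one has $|g_i|\le K/\sqrt M$. Hence $|g_i|\le K/\sqrt M+2\zeta$ for every $i\notin I$. Outside $J_t$, the vector $v$ agrees with $Ve$. Take $k=\lceil\sqrt Ns\rceil$ and split $I^c$ according to $\mathrm{top}_k(V)$. This gives
\[
|\ip v{g-\hat g|_I}|\le\sqrt k\,(K/\sqrt M+2\zeta)+Kb_k+\sqrt{|I|}\,\zeta .
\]
By \eqref{eq:tail} and \eqref{eq:size}, the right side is at most $\kappa/4$ if first $N$ and then $n/(s\log d)$ are large. Then $|\ip v{\hat g|_I}|\ge\kappa/4$, and $\hat g|_I\in U_{t+1}$ has norm at most $2K$. Therefore
\[
\|P_{U_t}^\perp V\|_F^2-\|P_{U_{t+1}}^\perp V\|_F^2=\|(P_{U_{t+1}}-P_{U_t})V\|_F^2\ge|P_{U_{t+1}}v|^2\ge\Big(\frac{\kappa}{8K}\Big)^2 .
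\]
The quantity $\|P_{U_t}^\perp V\|_F^2$ starts at $r$ and never increases. Taking $N>r(8K/\kappa)^2$ completes the proof.
\end{proof}

\subsection{The Second-Order Routine}

Let $y_0=\max\{|\gt(z)|:|z|^2\le8t_0\}$ and $\chi(t)=\min\{1,(|t|-y_0)_+\}$. Define the convex function
\[
\cL(Q)=\E\big[\chi(f^*(x))\,\ell(x^\top Qx)\big].
\]
By the choice of $y_0$, we have $\cL(VV^\top)=0$.

\begin{lemma}\label{lem:shift}
For every $\varepsilon>0$ there are $\lambda,\beta>0$ such that the following holds for every instance. If $Q\succeq0$, $\tr Q\le r$ and $\cL(Q)<\beta$, then
\[
h^\top Qh\le\lambda|h|^2\quad\Longrightarrow\quad|V^\top h|\le\varepsilon|h| .
\]
\end{lemma}
\begin{proof}
Let $|h|=1$ and $|V^\top h|>\varepsilon$. Markov's inequality gives $\PP(x^\top Qx\le t_0)\ge1/2$. By Lemma~\ref{lem:poly}(ii), with probability at least $1/4$ we have both $x^\top Qx\le t_0$ and $|\ip h{\nabla f^*(x)}|\ge c\varepsilon$.

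By Lagrange interpolation, a univariate polynomial $P$ of degree at most $p$ satisfies $|P'(0)|\le C_p\max_{j\in\{0,\dots,p\}}|P(j)|$. Apply this to $P(t)=f^*(x+tRh)$ with $R=C_p(y_0+1)/(c\varepsilon)$. For some $j\le p$, the set
\[
E=\{x:\ x^\top Qx\le t_0,\ |f^*(x+jRh)|\ge y_0+1\}
\]
then has $\mu(E)\ge1/(4p+4)$.

Let $\lambda=t_0/(pR)^2$ and suppose $h^\top Qh\le\lambda$. On $E+jRh$ we have $|Q^{1/2}x|\le2\sqrt{t_0}$, so $\ell(x^\top Qx)\ge1/4$. On the same set, $\chi(f^*(x))=1$. With $\delta=\min\{1/(4p+4),1/(pR)\}$, condition (R2) gives $\cL(Q)\ge\omega(\delta)/4$. Take $\beta=\omega(\delta)/4$.
\end{proof}

\begin{lemma}\label{lem:transform}
For every $\zeta>0$ there is $N_0$ such that, for every instance, some $j\le N_0$ satisfies
\[
\big\|\E[\psi_j(y)\mid x]-\chi(f^*(x))\big\|_\mu<\zeta .
\]
\end{lemma}
\begin{proof}
Otherwise there is a sequence of instances in which the $i$th one fails for all $j\le i$. Along a subsequence, the laws of $f^*(x)$ converge to some $\nu$. We may also assume that the noise laws converge to a sub-Gaussian law, with characteristic function $\hat\varphi$.

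Trigonometric sums are dense in $L^2(\nu)$. By dominated convergence, they remain dense when the frequencies are restricted to the rationals with $\hat\varphi(\xi)\ne0$, which form a dense symmetric set. Approximate $\chi$ by a real sum $\sum_\xi c_\xi e^{i\xi t}$ of this kind. Replace each $c_\xi$ by $c_\xi/\hat\varphi(\xi)$ and round to rational real and imaginary parts. This gives a $\psi_j$ for which $\bar\psi(t)=\E\psi_j(t+\epsilon)$ satisfies $\|\bar\psi-\chi\|_\nu<\zeta/2$.

Characteristic functions converge pointwise along the subsequence, so the corresponding functions $\bar\psi$ converge uniformly. Also, $(\bar\psi-\chi)^2$ is bounded and continuous. Hence this $\psi_j$ works for all late members of the subsequence, a contradiction.
\end{proof}

\begin{proposition}\label{prop:second}
Fix any link and $\varepsilon>0$. If $N$ is large and $n\ge C_N(s^2\log d\wedge d)$, then $\|P_{U'}^\perp V\|_F\le3\sqrt r\,\varepsilon$ with high probability.
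\end{proposition}
\begin{proof}
Take $\lambda,\beta$ from Lemma~\ref{lem:shift}. Let $\zeta$ be a small multiple of $\beta$, and let $j\le N$ be given by Lemma~\ref{lem:transform}.

\emph{Step 1: gradient error.} Diagonalizing $Z\in\cK$ and using (R1) gives $\|x^\top Zx\|_\mu\le C$. Condition on $Q_{j,t}$. By the Cauchy--Schwarz inequality, $|\ip{\E\hat G_j-\nabla\cL(Q_{j,t})}Z|\le C\zeta$.

Let $\Gamma=\hat G_j-\E\hat G_j$. The weights $\psi_j\ell'$ are bounded by $C_N$. For fixed unit vectors $v,v'$ and $\delta\le1$, Bernstein's inequality gives $\PP(|v^\top\Gamma v'|>\delta)\le2e^{-n'\delta^2/C_N}$. If $n\ge C_Ns^2\log d$, a union bound over the entries gives $\|\Gamma\|_\infty\le\zeta/(rM)$. If $n\ge C_Nd$, a union bound over a $1/4$-net of the sphere gives $\|\Gamma\|_{\mathrm{op}}\le\zeta/r$. In either case, with high probability, for all $t$,
\begin{equation}\label{eq:graderr}
\sup_{Z\in\cK}|\ip{\hat G_j-\nabla\cL(Q_{j,t})}Z|\le C\zeta .
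\end{equation}

\emph{Step 2: small loss.} Let $T=\mathrm{top}_M(V)$ and $Q^*=(V|_T)(V|_T)^\top$. Then $\|Q^*\|_1\le(\sum_{i\in T}|V_{i*}|)^2\le rM$, so $Q^*\in\cK$. Since $\ell$ is Lipschitz on $[0,\infty)$ and $\cL(VV^\top)=0$, we have $\cL(Q^*)\le Cb_M$.

Put $\eta=N^{-1/2}$. Using that $\ell'$ is Lipschitz, and then \eqref{eq:graderr} and convexity, we obtain
\begin{align*}
\cL(Q_{j,t+1})&\le\cL(Q_{j,t})+\eta\ip{\nabla\cL(Q_{j,t})}{Z_j-Q_{j,t}}+C\eta^2\\
&\le(1-\eta)\cL(Q_{j,t})+\eta\big(\cL(Q^*)+C\zeta+1/N+C\eta\big).
\end{align*}
Since $\cL(0)\le1$, this yields $\cL(Q_{j,N})\le e^{-\sqrt N}+C(b_M+\zeta+N^{-1/2})$. For small $\zeta$ and large $N$, the bound is below $\beta$. Take also $N\ge1/\lambda$. As $Q\succeq Q_{j,N}$, Lemma~\ref{lem:shift} gives
\begin{equation}\label{eq:cover}
h^\top Qh\le|h|^2/N\quad\Longrightarrow\quad|V^\top h|\le\varepsilon|h| .
\end{equation}

\emph{Step 3: pruning.} Let $v$ be a column of $V$. Write $P_{U'}^\perp v=h_1+h_2+h_3$, where
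\[
h_1=P_{U'}^\perp(v|_{J'}),\qquad h_2=v|_{T\setminus J'},\qquad h_3=v|_{(T\cup J')^c}.
\]
The vector $h_1$ is supported on $J'$ and orthogonal to $U'$, so $h_1^\top Qh_1\le|h_1|^2/N$. For $i,l\notin J'$ we have $|Q_{il}|\le\sqrt{Q_{ii}Q_{ll}}\le1/(NM)$. Hence $h_2^\top Qh_2\le\|h_2\|_1^2/(NM)\le|h_2|^2/N$. For $i=1,2$, \eqref{eq:cover} now gives $|h_i|^2=\ip{h_i}v\le|V^\top h_i|\le\varepsilon|h_i|$. Finally, $|h_3|\le b_M\le\varepsilon$ for large $N$. Sum over the columns.
\end{proof}

\section{Retraining}\label{app:retrain}

Let $R(\theta)=\frac12\E(f_\theta(x)-y)^2$. Directional derivatives of $f_\theta$ in $\theta$ are polynomials in a bounded number of sub-Gaussian linear forms. Thus, for $\theta$ in a bounded set, and under both $\mu$ and $\gamma$,
\begin{equation}\label{eq:smooth}
\|f_\theta\|_{L^4}\le C,\qquad\|Df_\theta[\Delta]\|_{L^4}\le C\|\Delta\|,\qquad\|D^2f_\theta[\Delta,\Delta']\|_{L^4}\le C\|\Delta\|\|\Delta'\| .
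\end{equation}

\subsection{Auxiliary Results}

\begin{lemma}\label{lem:warm}
Suppose $\|P_U^\perp V\|_F\le\varepsilon$, where $\varepsilon$ is small and $N$ is large. With high probability, $\|P_{W_0}^\perp V\|_F\le1/2$ and $O=W_0^\top V$ has singular values in $[1/2,1]$. On this event, define $\theta^*=(g^*,W^*)$ by $g^*(z)=\gt(O^\top z)$ and $W^*=VO^{-1}$. Then
\[
f_{\theta^*}=f^*,\qquad W_0^\top W^*=I_r,\qquad\|\theta_0-\theta^*\|\le C\varepsilon .
\]
\end{lemma}
\begin{proof}
The polar factor of $P_UV$ has columns in $U$. It is the orthonormal matrix nearest to $P_UV$, so it lies within $2\varepsilon$ of $V$. For $N\ge\max\{1/\varepsilon,\|\gt\|_\gamma\}$, the net thus contains a point within $3\varepsilon$ of $(\gt,V)$. By \eqref{eq:smooth}, this point has excess risk at most $C\varepsilon^2$.

The net has at most $C_N$ points, and their losses have variance at most $C_N$. By \eqref{eq:mom}, all the risks are estimated to within $\varepsilon^2$ with high probability. So $\|f_{\theta_0}-f^*\|_\mu\le C\varepsilon$. Lemma~\ref{lem:poly} then gives $\|f_{\theta_0}-f^*\|_\gamma\le C\varepsilon$ and $\|P_{W_0}^\perp V\|_F\le C\varepsilon$. These constants do not depend on $\dim U$, because only $2r$ linear forms are involved.

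The bound on the singular values follows from $O^\top O=I-V^\top P_{W_0}^\perp V$. The two identities are immediate. Next, $W^*-W_0=P_{W_0}^\perp VO^{-1}$ has norm at most $C\varepsilon$. Since $W_0$ is orthonormal,
\[
\|g_0-g^*\|_\gamma\le\|f_{\theta_0}-f^*\|_\gamma+\|f_{(g^*,W^*)}-f_{(g^*,W_0)}\|_\gamma\le C\varepsilon .\qedhere
\]
\end{proof}

Let $\Theta=\{(\Delta_g,\Delta_W):W_0^\top\Delta_W=0\}$, and let $\Pi$ be the orthogonal projection onto $\Theta$. Restricting to $\theta^*+\Theta$ removes the invariance of $f_\theta$ under changes of basis in $\R^r$.

\begin{lemma}\label{lem:contract}
There are $c_1,\varepsilon_0>0$, independent of $\varepsilon$ and $N$, such that the following holds on the event of Lemma~\ref{lem:warm}, for large $N$. If $\Delta\in\Theta$ and $\|\Delta\|\le\varepsilon_0$, then
\[
\|\Delta-\Pi\nabla R(\theta^*+\Delta)/N\|\le(1-c_1/N)\|\Delta\| .
\]
\end{lemma}
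\begin{proof}
Define an operator $H$ on $\Theta$ by $\ip\Delta{H\Delta'}=\E[Df_{\theta^*}[\Delta]\,Df_{\theta^*}[\Delta']]$. By \eqref{eq:smooth} and Taylor's formula, $H\preceq CI$ and $\|\Pi\nabla R(\theta^*+\Delta)-H\Delta\|\le C\|\Delta\|^2$. It suffices to prove $H\succeq cI$, since the left side in the lemma is then at most $(1-c/N+C\|\Delta\|/N)\|\Delta\|$.

Let $F=Df_{\theta^*}[\Delta]$, that is,
\[
F(x)=\Delta_g(W^{*\top}x)+\ip{O\nabla\gt(V^\top x)}{\Delta_W^\top x}.
\]
This is a polynomial of degree at most $p$ in $2r$ linear forms, and $P_V^\perp\nabla F=P_V^\perp\Delta_WO\nabla\gt(V^\top x)$. As in Lemma~\ref{lem:poly}(iii), $\|F\|_\gamma\ge c\|P_V^\perp\Delta_W\|_F$. Since $W_0^\top\Delta_W=0$,
\[
\|V^\top\Delta_W\|_F=\|(P_{W_0}^\perp V)^\top\Delta_W\|_F\le\tfrac12\|\Delta_W\|_F .
\]
Therefore $\|\Delta_W\|_F\le C\|F\|_\gamma$. As $O$ is well conditioned, we also have
\[
\|\Delta_g\|_\gamma\le C\|\Delta_g(W^{*\top}\cdot)\|_\gamma\le C(\|F\|_\gamma+\|\Delta_W\|_F).
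\]
Lemma~\ref{lem:poly}(i) now gives $\|\Delta\|\le C\|F\|_\mu$, which is the claim.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:single} and~\ref{thm:multi}}

For $r=1$, the first condition of Theorem~\ref{thm:single} says exactly that $\gt$ is unbalanced. So Proposition~\ref{prop:first} or~\ref{prop:second} applies in every case of the two theorems. Thus $\|P_U^\perp V\|_F$ is at most any prescribed constant with high probability. Choose this constant so that Lemma~\ref{lem:warm} gives $\|\theta_0-\theta^*\|\le\varepsilon_0$. At most $(2N+1)n'\le n/2$ samples have been used so far. Also $n_\star\ge s\log d$ for large $d$.

Let $e_t=\|\theta_t-\theta^*\|$. We prove by induction that
\begin{equation}\label{eq:induct}
e_t\le\varepsilon_0(B\rho_t)^{(2-q)/4}.
\end{equation}
This holds for $t=0$. All iterates lie in $\theta^*+\Theta$, because pruning changes only rows on which $W_0$ vanishes.

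\emph{Gradient error.} Assume \eqref{eq:induct} at step $t$, and write $\hat G=(\hat G_g,\hat G_W)$. By \eqref{eq:smooth}, each coordinate of the sample gradient has variance at most $C$. By \eqref{eq:mom}, outside an event of probability $Cd^{1-N/8}$,
\[
\|\hat G-\nabla R(\theta_t)\|_\infty\le C_N\sqrt{\rho_t/s}.
\]
Since $n\le e^d$, there are at most $C_Nd$ steps. For large $N$ the total failure probability is below $d^{-L-1}$.

\emph{The effect of pruning.} Let $\vartheta=\theta_t-\Pi\hat G/N$ be the iterate before pruning. Let $T_1$ be the set of rows kept outside $J$, and let $T_2=\mathrm{top}_{k_t}(V)\setminus J$. Obtain $\tilde\theta$ from $\theta^*$ by setting the rows outside $J\cup T_2$ to zero. The rows of $W^*$ are at most twice as long as those of $V$, so \eqref{eq:tail} gives $\|\tilde\theta-\theta^*\|\le2\rho_t^{(2-q)/4}$.

Let $I$ consist of the coefficients of $g$ and the rows in $J\cup T_1\cup T_2$. Then
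\[
\theta_{t+1}-\tilde\theta=(\vartheta-\tilde\theta)|_I-\vartheta|_{T_2\setminus T_1}.
\]
If $T_2\setminus T_1$ is nonempty, then $T_1\setminus T_2$ has at least $(N^3-1)k_t$ rows. Each of these rows of $\vartheta$ is at least as long as any in $T_2\setminus T_1$, and $\tilde\theta$ vanishes on them. Hence $\|\vartheta|_{T_2\setminus T_1}\|^2\le\|(\vartheta-\tilde\theta)|_I\|^2/(N^3-1)$, and
\[
\|\theta_{t+1}-\tilde\theta\|\le(1+2N^{-3/2})\|(\vartheta-\tilde\theta)|_I\| .
\]

\emph{The recursion.} Since $W_0$ is supported on $J$, the projection $\Pi$ commutes with restriction to $I$. By \eqref{eq:size}, $I$ has at most $C_Nk_t$ coordinates. The gradient error therefore contributes at most $C_N\sqrt{k_t\rho_t/s}\le C_N\rho_t^{(2-q)/4}$. With Lemma~\ref{lem:contract} we obtain, for large $N$,
\[
e_{t+1}\le(1+2N^{-3/2})\Big(1-\frac{c_1}N\Big)e_t+C_N\rho_t^{(2-q)/4}\le\Big(1-\frac{c_1}{2N}\Big)e_t+C_N\rho_t^{(2-q)/4}.
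\]
Choose $B$ so that $C_N\le c_1\varepsilon_0B^{(2-q)/4}/(4N)$. Then $e_{t+1}\le(1-\frac{c_1}{4N})\varepsilon_0(B\rho_t)^{(2-q)/4}$. For large $N$ we have $1-\frac{c_1}{4N}\le(1+N^{-2})^{-1/2}$, which proves \eqref{eq:induct} at step $t+1$.

\emph{Conclusion.} The algorithm stops at a step $T$ with $n/2\le\sum_{t\le T}n_t\le C_Ns\log d/\rho_T$. By \eqref{eq:smooth} and \eqref{eq:induct}, $\cE(\hat f)\le Ce_T^2$ is at most a constant times $(s\log d/n)^{1-q/2}$. Since $n_{T-1}\le n$, the number of retained rows satisfies $|J|+N^3k_{T-1}\le C_Ns(n/(s\log d))^{q/2}$. This proves \eqref{eq:guarantee}. \qed

\medskip\noindent\textbf{Conversion to a ReLU network.} Powers of linear forms span the polynomials. Hence $g_T(z)=\sum_{j\le C}P_j(\ip{u_j}z)$ for fixed unit vectors $u_j$ and univariate polynomials $P_j$ with bounded coefficients. Replace each $P_j$ by its piecewise linear interpolant at $\Theta(m)$ equally spaced points of $[-C\sqrt{\log m},C\sqrt{\log m}]$, extended by constants. The result is a ReLU network of width at most $m$, whose weight vectors are multiples of the $W_Tu_j$. Inside the interval the error is $\tilde O(m^{-2})$. Outside it, (R1) bounds the $L^2(\mu)$ error by $O(m^{-2})$.

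\section{Proofs of the Lower Bounds}

\subsection{A Hidden-Subspace Lemma}

\begin{lemma}\label{lem:hidden}
Let $S\ne\{0\}$ be a subspace of $\R^r$, write $z=a+u\in S^\perp\oplus S$, and let $k\ge2$. Let $\pi\le Ce^{-(\gt)^2}$ be a probability density with respect to $\gamma$. Suppose that, under $\pi\,d\gamma$, the conditional moments of $u$ given $(a,\gt(z))$ are standard Gaussian up to order $k-1$. Then, for the designs $\mu_V$ and $\epsilon\sim\mathcal N(0,1)$, Theorem~\ref{thm:lb}(i) holds with
\[
\tau\le\tau_0:=C\big(\log^2d/(s\wedge\sqrt d)\big)^{k/2},
\]
and (ii) holds for $D\le n=o(d^{k/2}/D^{k/2-1}\wedge s^k/D^{k-1})$.
\end{lemma}
\begin{proof}
\emph{The prior.} Rotations of $\R^r$ preserve \eqref{eq:sparse}, so assume that $S$ is spanned by the last $r'$ coordinates. Write $x=(a,x'')\in\R^{r-r'}\times\R^{d-r+r'}$ and $V=\mathrm{diag}(I_{r-r'},\Xi)$. Let $s'=\lfloor r^{-2/(2-q)}s\rfloor$. Give each column of $\Xi$ its own $s'$ blocks of coordinates, where all blocks are disjoint and have size $\lfloor(d-r)/(rs')\rfloor$. In each block, independently put $\pm1/\sqrt{s'}$ at a uniform position with a uniform sign. Then $V$ is orthonormal and $\|V\|_{2,q}^q\le r(s')^{1-q/2}\le s^{1-q/2}$.

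For independent copies $\Xi,\Xi'$, the matrix $\Xi^\top\Xi'$ is diagonal. Each diagonal entry is a sum of independent centered terms bounded by $1/s'$, with total variance at most $C/d$. By Bernstein's inequality, $\rho=\|\Xi^\top\Xi'\|_{\mathrm{op}}\le1$ satisfies
\begin{equation}\label{eq:overlap}
(\E\rho^t)^{1/t}\le C\big(\sqrt{t/d}+t/s\big),\qquad t\ge1 .
\end{equation}

\emph{The likelihood ratio.} Let $P_\Xi$ be the law of one sample. The law of $Y=(a,y)$ does not depend on $\Xi$. Under the null law $P_0$, let $Y$ have this law and let $x''\sim\gamma$ be independent of it. Put $w(u,Y)=\pi(a+u)\varphi_0(y-\gt(a+u))$, where $\varphi_0$ is the standard normal density. Then $dP_\Xi/dP_0=\Lambda_\Xi:=\Lambda(\Xi^\top x'',Y)$, where $\Lambda=w/\E_{u\sim\gamma}w$. Moreover,
\[
\E_0\Lambda_\Xi^2=\iint\frac{\E_uw^2}{\E_uw}\,\gamma(da)\,dy\le C\int\sup_te^{-t^2-(y-t)^2/2}\,dy<\infty .
\]
Let $\Lambda_{\Xi,j}$ be the Hermite component of degree $j$ in $x''$, and let $\lambda_j^2=\E_0\Lambda_{\Xi,j}^2$. Then $\Lambda_{\Xi,0}=1$ and $\sum_j\lambda_j^2\le C$. The moment assumption gives $\lambda_j=0$ for $0<j<k$. By Mehler's formula,
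\begin{equation}\label{eq:mehler}
|\E_0[\Lambda_{\Xi,j}\Lambda_{\Xi',j}]|\le\lambda_j^2\rho^j,\qquad\text{so}\qquad|\E_0[(\Lambda_\Xi-1)(\Lambda_{\Xi'}-1)]|\le C\rho^k .
\end{equation}

\emph{Learning gives a test.} For a predictor $f$, let $\phi_f=\cos(y-f(x))$. Conditionally on $a$, the variable $\gt(z)$ has a density. Hence $\kappa:=1-\E|\E[e^{i\gt(z)}\mid a]|>0$. Averaging over the noise, we find
\begin{equation}\label{eq:test}
\E_0\phi_f\le e^{-1/2}(1-\kappa),\qquad\E_\Xi\phi_f\ge e^{-1/2}\big(1-\cE(f)/2\big).
\end{equation}
So a learner with $\cE\le\kappa$ distinguishes the two laws, by averaging $\phi_f$ over a constant number of held-out samples.

\emph{Statistical queries.} For $|\phi|\le1$ let $\delta_\phi(\Xi)=\E_\Xi\phi-\E_0\phi$. For even $t$, the Cauchy--Schwarz inequality in $L^2(P_0^{\otimes t})$ and \eqref{eq:mehler} give
\[
\E\,\delta_\phi(\Xi)^t=\big\langle\phi^{\otimes t},\E(\Lambda_\Xi-1)^{\otimes t}\big\rangle\le\big(\E(C\rho^k)^t\big)^{1/2},
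\]
where $\E$ is over the prior. Take $t=2\lceil\log^2d\rceil$. By \eqref{eq:overlap} and Markov's inequality, $\PP(|\delta_\phi|>\tau_0)\le e^{-t}$.

Suppose the tolerance is at least $\tau_0$, and let the oracle answer $\E_0\phi$ whenever this is permitted. Fix the internal randomness of the algorithm and run it on the null answers. Its queries and its output $f$ then do not depend on $\Xi$. If there are at most $e^t/4-1$ queries, then with probability at least $3/4$ all of them, and also $\phi_f$, have $|\delta_\phi|\le\tau_0$. On this event the actual run outputs $f$, and \eqref{eq:test} gives $\cE(f)>\kappa$ for large $d$. This proves (i).

\emph{Low degree.} Project the $n$-sample likelihood ratio onto the functions that have degree at most $D$ in the $x''_i$ and are arbitrary in the $Y_i$. By \eqref{eq:mehler},
\[
\Adv_D^2\le\sum_{j_1+\dots+j_n\le D}\E\prod_{i=1}^n\lambda_{j_i}^2\rho^{j_i}.
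\]
A nonzero term of total degree $t\le n$ has at most $t/k$ nonzero indices. There are at most $\sum_{1\le l\le t/k}\binom nl\binom{t-1}{l-1}\le2^t(ekn/t)^{t/k}$ such terms. By \eqref{eq:overlap},
\[
\Adv_D^2\le1+\sum_{t=k}^D\Big[Cn^{1/k}\Big(\frac{D^{1/2-1/k}}{\sqrt d}+\frac{D^{1-1/k}}s\Big)\Big]^t=1+o(1).\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lb} and Proposition~\ref{prop:logconcave}}

For Theorem~\ref{thm:lb}, take $\pi$ from Lemma~\ref{lem:tilt} and apply Lemma~\ref{lem:hidden} with $k=2$. It remains to check regularity. Condition (R1) holds because $\pi$ is bounded. Suppose $\mu_V(E)\ge\delta$ and $|h|\le1/\delta$. Then $\gamma(E)\ge\delta/C$, and Lemma~\ref{lem:examples} gives $\gamma(E+h)\ge\delta'$ for some $\delta'=\delta'(\delta)>0$. Since $\pi>0$, there is $\eta>0$ with $\gamma(\pi<\eta)\le\delta'/2$. Then $\mu_V(E+h)\ge\eta\delta'/2$, and this bound does not depend on $d$ or $V$.

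For Proposition~\ref{prop:logconcave}, let $\pi\,d\gamma$ be uniform on $[-\sqrt3,\sqrt3]$. The designs $\mu_V$ are isotropic, log-concave and sub-Gaussian, and $\pi\le Ce^{-(\gt)^2}$. Odd conditional moments of $z$ given $\gt(z)$ vanish by symmetry. Let $P(z)=z^3-3z$, so that $P'=3(z^2-1)$ and $P(\pm\sqrt3)=0$. For every continuous $F$,
\[
3\int_{-\sqrt3}^{\sqrt3}F(P(z)^2)(z^2-1)\,dz=\int_{P(-\sqrt3)}^{P(\sqrt3)}F(t^2)\,dt=0 .
\]
Thus $\E[z^2\mid\gt(z)]=1$, and Lemma~\ref{lem:hidden} applies with $k=4$. \qed

\subsection{Proof of Proposition~\ref{prop:minimax}}

We adapt the packing argument of \cite{RWY11}. For $k\le cd$, the Varshamov--Gilbert bound gives $e^{ck\log(d/k)}$ subsets of $\{r+1,\dots,d\}$ of size $k$, with pairwise intersections of size at most $k/2$. Let $w$ range over their indicator vectors, scaled to unit length. For $\delta\le1$ set
\[
V_w=\big[\sqrt{1-\delta^2}\,e_1+\delta w,\ e_2,\dots,e_r\big].
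\]
For $w\ne w'$ we have $\|P_{V_{w'}}^\perp V_w\|_F^2=1-(1-\delta^2+\delta^2\ip w{w'})^2\ge\delta^2/2$. By Lemma~\ref{lem:poly}(iii) and \eqref{eq:smooth}, the squared distances between the regression functions lie in $[c\delta^2,C\delta^2]$. The Kullback--Leibler divergences between the $n$-sample laws are therefore at most $Cn\delta^2$. If $n\delta^2\le ck\log(d/k)$, Fano's inequality gives $\cE\ge c\delta^2$ with probability at least $1/2$ for some $w$.

For the first claim, put $\rho=s\log d/n$, $k=\lfloor s\rho^{-q/2}/2\rfloor$ and $\delta^2=c_\kappa k\log d/n$, with $c_\kappa\le1$ small. Then $\log(d/k)\ge\kappa\log d$, and $\delta^2$ is of order $\rho^{1-q/2}$. For large $d$,
\[
\|V_w\|_{2,q}^q\le r+\delta^qk^{1-q/2}\le r+k(\rho/s)^{q/2}\le r+\tfrac12s^{1-q/2}\le s^{1-q/2},
\]
so every $V_w$ satisfies \eqref{eq:sparse}.

For a basis-independent learner, the law of the excess risk is the same for all orthonormal $V$. We may then ignore \eqref{eq:sparse}, and take $k=\lfloor cd\rfloor$ and $\delta^2=c'(1\wedge d/n)$. \qed

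\end{document}
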